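# The empirical process with random sample size: a criterion for weak convergence, and its converse for monotone stopping rules

Claude

*Autonomous unpublished manuscript*

**1. *Introduction.*** The number of observations in an experiment is often decided by the observations themselves, for instance because a budget is exhausted or an alarm is raised. One then wants to know whether statistics based on the empirical distribution function keep their fixed-sample limit laws. Following Anscombe's work (2) on sums, Pyke (15) showed that the empirical process of $N_t$ independent uniform observations converges to the Brownian bridge if $N_t/t\to1$ in probability. Pyke and Shorack (16) extended this to weighted metrics, and Fernandez (9) to other sums in $D[0,1]$. S. Csörgő (7) allowed a positive random limit for $N_t/t$, and in this form the theorem holds for all Donsker classes ((20), Theorem 3.5.1).

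These results require the normed sample size to converge in probability, as do the rates for sums in (12). General transfer theorems, such as those of Aldous (1) and Durrett and Resnick (8), either keep this requirement or assume a joint limit for the index and the process.

In this paper we replace the condition on the growth of $N_t$ by a weaker condition on its sensitivity. Call an observation *pivotal* if redrawing it changes the sample size, and let $N_t\to\infty$ in probability. Theorem 2·1 shows that weak convergence holds whenever $N_t$, after a negligible relative change, has on average $o(N_t^{1/2})$ pivotal observations. No norming sequence need exist. For stopping rules that are monotone in the observations, the condition is also *necessary*, and convergence of the whole process is decided by a single expectation involving the sample mean.

Theorem 3·1 gives rates for stopping rules. For a monotone one whose normed mean is integrable, the Wasserstein distance to the bridge lies between the absolute bias of that mean and twice this bias, up to a remainder that vanishes as the sample size grows. The factor 2 is best possible. The sign of the bias of the sample mean under such rules was found in (19) and (18), and two-stage rules for normal samples are studied in (5).

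Several ideas are borrowed. The square-root threshold for pivotal variables, and their relation to correlation with the mean in the monotone case, are familiar for Boolean functions; see Benjamini, Kalai and Schramm (4) and Filmus and Mossel (10). Lemma 2·1 uses Marton's sequential coupling (13), and Lemma 2·2 is a generator computation in the manner of Stein's method (3). The converse rests on the observation that enlarging a sample acts on the empirical process almost exactly as redrawing part of it does.

**2. *The main theorem.*** Let $X=(X_1,X_2,\dots)$ be independent and uniform on $(0,1)$, with empirical distribution functions $F_n$. Put $\xi_i(u)=1[X_i\le u]-u$ and
$$W_n=n^{-1/2}\sum_{i\le n}\xi_i,\qquad Z_n=\int_0^1W_n(u)\,du=n^{1/2}\big(\tfrac12-\bar X_n\big).$$
Let $W$ be a Brownian bridge and $Z=\int_0^1W$. We write $\|\cdot\|$ for the supremum norm, $\Rightarrow$ for weak convergence, and $C$ for absolute constants. The space $D=D[0,1]$ carries the Skorokhod topology. By Donsker's theorem $W_n\Rightarrow W$, and the inequality $P[\|W_n\|>x]\le2e^{-2x^2}$ of (14) gives $E\|W_n\|^2\le1$.

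Let $\omega$ be an auxiliary random element independent of $X$, which we enlarge when necessary. A *rule* is a measurable function of $(X,\omega)$ with values in $\{1,2,\dots,\infty\}$, and a *sample size* is an a.s. finite rule. Every joint law of $X$ and a random index can be realized in this way. A sample size $N$ is a *stopping rule* if each
$$g_n=1[N\le n]$$
is a function of $(X_1,\dots,X_n,\omega)$. It is *monotone* if it is non-decreasing in every $X_i$, or non-increasing in every $X_i$. An example is the first passage of a one-sided Kolmogorov–Smirnov statistic over a boundary, when this is a.s. finite.

Let $X'$ be an independent copy of $X$. A superscript $(i)$ means that $X_i$ has been replaced by $X_i'$, and $\Delta_iG=G-G^{(i)}$. Interchanging $X_i$ and $X_i'$ shows that, for bounded $G,H$ not involving $X_i'$,
$$E[G\,\Delta_iH]=\tfrac12E[\Delta_iG\,\Delta_iH].\tag{2·1}$$
The normed expected number of pivotal observations of a rule $M$ is
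$$J(M)=\sum_{1\le n<\infty}n^{-1/2}\sum_{i\le2n}P[M=n,\ M^{(i)}\ne n].$$

**LEMMA 2·1.** *For any rule $M$ one can construct a sequence $Y$ of independent uniform variables, independent of $M$, such that for all $n,i$ and all Borel $h\ge0$,*
$$E\big[h(X_i)+h(Y_i);\ X_i\ne Y_i,\ M=n\big]\le E\big[h(X_i)\,|\Delta_i1[M=n]|\big].\tag{2·2}$$
*In particular,*
$$E\big[M^{-1/2}\#\{i\le2M:X_i\ne Y_i\};\ M<\infty\big]\le J(M).\tag{2·3}$$

*Proof.* For $n\le\infty$ let $p_i=P[M=n\mid X_1,\dots,X_i]$. Given $M=n$ and $X_1,\dots,X_{i-1}$, the variable $X_i$ has density $\varphi=p_i/p_{i-1}$. Using fresh randomization, put $Y_i=X_i$ with probability $\min(1,1/\varphi(X_i))$. Otherwise draw $Y_i$ from the density proportional to $(1-\varphi)^+$. Then $Y_i$ is uniform given $M$ and $(X_j,Y_j)_{j<i}$, which proves the independence assertions.

The left side of (2·2) equals
$$E\Big[p_{i-1}\int h\,|\varphi-1|\Big]=E\big[h(X_i)|p_i-p_{i-1}|\big].$$
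Since $p_i-p_{i-1}=E[\Delta_i1[M=n]\mid X_1,\dots,X_i]$, this gives (2·2). Taking $h=\frac12$ gives (2·3). ∎

Call a functional on $D$ *smooth* if it has the form $f(w)=\phi(\int w\,d\mu_1,\dots,\int w\,d\mu_m)$, where the $\mu_j$ are probability measures and $\phi$ has bounded continuous partial derivatives of orders 1, 2 and 3. Let $L(f)$ be the sum of the supremum norms of all these derivatives.

**LEMMA 2·2.** *If $f$ is smooth and $g$ is an indicator depending only on $(X_1,\dots,X_n,\omega)$, then*
$$\Big|E\big[g\,(f(W_n)-f(W_{n+1}))\big]-\frac1{4n}\sum_{i\le n}E[\Delta_ig\,\Delta_if(W_n)]\Big|\le CL(f)\,n^{-3/2}(Eg)^{1/2}.$$

*Proof.* Let $E_n$ denote expectation given $(X_1,\dots,X_n,\omega)$, and let $\eta=L(f)n^{-3/2}(1+\|W_n\|)$. With derivatives evaluated at $W_n$, set
$$G=f'[W_n],\qquad H=E_nf''[\xi_{n+1},\xi_{n+1}],\qquad \hat H=\frac1n\sum_{i\le n}f''[\xi_i,\xi_i].$$
We have $\|W_n\|\le n^{1/2}$ and
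$$W_{n+1}-W_n=-\Big(\frac1{2n}+O(n^{-2})\Big)W_n+\frac{\xi_{n+1}}{(n+1)^{1/2}},\qquad W_n^{(i)}-W_n=\frac{\xi_i^{(i)}-\xi_i}{n^{1/2}}.$$
Both increments have norm $O(n^{-1/2})$, so Taylor's formula gives
$$E_n[f(W_n)-f(W_{n+1})]=\frac{G-H}{2n}+O(\eta),$$
$$\frac1{2n}\sum_{i\le n}E_n\Delta_if(W_n)=\frac{G-\frac12(H+\hat H)}{2n}+O(\eta).$$
The identity
$$\xi_i(u)\xi_i(v)-E[\xi_i(u)\xi_i(v)]=\xi_i(u\wedge v)-u\xi_i(v)-v\xi_i(u)$$
shows that $|\hat H-H|\le CL(f)n^{-1/2}\|W_n\|$. The two expansions therefore differ by $O(\eta)$. Multiply by $g$, take expectations, and apply (2·1) and the Schwarz inequality. ∎

**THEOREM 2·1.** *Let $N_t$ be sample sizes with $N_t\to\infty$ in probability as $t\to\infty$. Consider the following statements.*

(a) *There are rules $M_t$ such that $N_t/M_t\to1$ in probability and $J(M_t)\to0$.*

(b) *One can construct indices $M_t$, and sequences $Y^t$ of independent uniform variables with $Y^t$ independent of $M_t$, such that, in probability,*
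$$N_t/M_t\to1\quad\text{and}\quad N_t^{-1/2}\#\{i\le N_t:X_i\ne Y_i^t\}\to0.$$

(c) *$W_{N_t}\Rightarrow W$ in $D$.*

(d) *$E\arctan Z_{N_t}\to0$.*

*Then* (a) *implies* (b), (b) *implies* (c), *and* (c) *implies* (d). *If the $N_t$ are monotone stopping rules, all four statements are equivalent.*

The polygonal process used in (15) is within $n^{-1/2}$ of $W_n$, so (c) also gives its convergence in $C[0,1]$. Pyke's theorem is the case $M_t=\lceil t\rceil$, for which $J(M_t)=0$. An independent sample size also has $J=0$.

Condition (a) covers random limits as well. Suppose that $c_t\to\infty$ and $N_t/c_t\to\nu\in(0,\infty)$ in probability. Approximate $\nu$ in probability by functions $\nu_k\ge1/k$ of $(X_1,\dots,X_k,\omega)$. Then $J(\lceil c_t\nu_k\rceil)\le k(k/c_t)^{1/2}$, and (a) follows on letting $k$ grow slowly with $t$. Section 4 shows that (a) is strictly weaker than these hypotheses.

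*Proof.* We omit the index $t$. That (a) implies (b) follows from (2·3), since $P[\frac12M\le N\le2M]\to1$.

Assume (b), and let $W_n^Y$ be the empirical process of $Y$. Changing one observation moves $W_n$ by at most $n^{-1/2}$, so $\|W_N-W_N^Y\|\to0$ in probability. Independence and Donsker's theorem give $W_M^Y\Rightarrow W$, the event $M=\infty$ being negligible.

Put $S_k=k^{1/2}W_k$. For $\epsilon\le\frac12$ and $|k-n|\le\epsilon n$,
$$\|W_k-W_n\|\le(2/n)^{1/2}\|S_k-S_n\|+\epsilon\|W_n\|.$$
Doob's inequality for the norms of the partial sums on either side of $n$ yields
$$P\Big[\max_{|k-n|\le\epsilon n}\|W_k-W_n\|>\delta\Big]\le C\epsilon^{1/2}/\delta .$$
Applying this to $Y$, conditionally on $M$, shows that $\|W_N^Y-W_M^Y\|\to0$ in probability. This proves (c). Since $w\mapsto\int w$ is continuous on $D$ and $Z$ is symmetric, (c) implies (d).

It remains to deduce (a) from (d) for monotone stopping rules. The reflection $X_i\mapsto1-X_i$ affects neither statement, so we take $N$ non-decreasing. Then $g_n$ and $Z_n$ are both non-increasing in each $X_i$. Write
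$$r=(EN^{-1})^{1/2},\qquad \ell=\log(e/r),\tag{2·4}$$
and note that $r\to0$ and $Eg_n\le\min(1,nr^2)$.

Let $\psi$ be a bounded function with three bounded continuous derivatives, whose norms have sum $L$. Apply Lemma 2·2 to each term of
$$\psi(Z_{N\wedge m})-\psi(Z_m)=\sum_{n<m}g_n\big(\psi(Z_n)-\psi(Z_{n+1})\big)$$
and let $m\to\infty$. Since $\sum_n n^{-3/2}\min(1,rn^{1/2})\le Cr\ell$, we obtain
$$E\psi(Z_N)-E\psi(Z)=\sum_n\frac1{4n}\sum_{i\le n}E[\Delta_ig_n\,\Delta_i\psi(Z_n)]+O(Lr\ell).\tag{2·5}$$

Let $E^i$ denote integration over $X_i$ and $X_i'$ alone. With the other variables fixed, $g_n=1[X_i<\theta]$ a.s. for some $\theta\in[0,1]$. The midpoints of $(0,\theta)$ and $(\theta,1)$ are at distance $\frac12$, and therefore
$$E^i\big[|X_i-X_i'|\,|\Delta_ig_n|\big]=\tfrac12E^i|\Delta_ig_n|.\tag{2·6}$$
As $X_i$ varies, $Z_n$ stays in an interval of length at most 1, on which $1+z^2$ varies by a factor less than 3. By monotonicity and (2·6),
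$$E[\Delta_ig_n\,\Delta_i\arctan Z_n]\ge\frac1{6n^{1/2}}\,E\frac{|\Delta_ig_n|}{1+Z_n^2}.$$
Define
$$a_n=n^{-1/2}\sum_{i\le n}E\frac{|\Delta_ig_n|}{1+Z_n^2},\qquad \alpha=\sum_n\frac{a_n}n .$$
Then (2·5) and (d) give
$$\alpha\le24E\arctan Z_N+Cr\ell\to0.$$
If $\psi$ is smooth with compact support, then $|\Delta_i\psi(Z_n)|\le C_\psi n^{-1/2}/(1+Z_n^2)$, so the series in (2·5) is $O(\alpha)$. Hence $Z_N\Rightarrow Z$.

We next round $N$ upwards on a random geometric grid. Adjoin independent uniform variables $U,V$ to $\omega$. For $j\ge0$ let $\Gamma_j$ consist of the positive integers of the form $\lfloor\exp(U+k2^{-j})\rfloor$, $k\in\mathbb Z$. Let $R_j$ be the least element of $\Gamma_j$ not below $N$. Then $R_j$ is a stopping rule, and
$$\Gamma_j\subset\Gamma_{j+1},\qquad N\le R_j\le N\exp(2^{-j}),\qquad P[n\in\Gamma_j]\le2^j/n.\tag{2·7}$$
If $n\in\Gamma_j$ has predecessor $n^-$ in $\Gamma_j$, then $n\le e(n^-+1)\le6n^-$ and
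$$1[R_j=n]=g_n-g_{n^-}.\tag{2·8}$$
When there is no predecessor, terms involving $n^-$ are omitted. By the strong Markov property, $Z_{R_j}-(N/R_j)^{1/2}Z_N$ has second moment at most 1. Thus $Z_{R_j}$ is bounded in probability as $t\to\infty$, uniformly in $j$.

For $K\ge1$, put $M=R_j$ if $|Z_{R_j}|\le K(1+V)$, and $M=\infty$ otherwise. Condition on $U$ and let $n\in\Gamma_j$. If $M=n\ne M^{(i)}$, then $i\le n$, $R_j=n$ and $|Z_n|\le2K$, and one of the following cases occurs.

(i) $\Delta_ig_n\ne0$. This contributes at most $5K^2a_n$ to the $n$th term of $J(M)$.

(ii) $\Delta_ig_{n^-}\ne0$. Here $Z_n$ is the sum of $(n^-/n)^{1/2}Z_{n^-}$ and an independent term with second moment at most 1. By Chebyshev's inequality, the conditional probability of $|Z_n|\le2K$, given $\omega$ and $(X_k,X_k')_{k\le n^-}$, is at most $CK^2/(1+Z_{n^-}^2)$. The contribution is therefore at most $CK^2a_{n^-}$.

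(iii) $K(1+V)$ lies between $|Z_n|$ and $|Z_n^{(i)}|$. Given all variables except $V$, this has probability at most $n^{-1/2}/K$. The contribution is at most $P[R_j=n\mid U]/K$.

Summing over $n\in\Gamma_j$ and averaging over $U$ by (2·7), we find
$$J(M)\le CK^22^j\alpha+1/K .$$
Let $j$ and $K$ tend to infinity with $t$ so slowly that $K^22^j\alpha\to0$. Then $J(M)\to0$, $P[M\ne R_j]\to0$ and $R_j/N\to1$. This proves (a). ∎

**3. *Rates of convergence.*** Let $\mathscr L$ be the class of bounded Borel functionals on $D$ with $|f(v)-f(w)|\le\|v-w\|$. For a stopping rule $N$ define
$$\kappa(N)=\sup_{f\in\mathscr L}|Ef(W_N)-Ef(W)|,\qquad I(N)=\frac14\sum_nn^{-3/2}\sum_{i\le n}E|\Delta_ig_n| .$$
Thus $\kappa$ is the Wasserstein distance for the uniform norm, in its dual form. The construction of $R_j$ did not use monotonicity, and (2·7) and (2·8) give
$$J(R_j)\le\sum_nP[n\in\Gamma_j]\,n^{-1/2}\sum_{i\le n}E|\Delta_ig_n|\le2^{j+2}I(N).\tag{3·1}$$
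In particular, $I(N_t)\to0$ implies (a).

Put $\ell_n=\log(en)$. We use the following consequences of two known coupling theorems.

(A) (Komlós, Major and Tusnády (11).) One can couple $W_n$ and $W$ so that $E\|W_n-W\|\le C\ell_nn^{-1/2}$.

(B) (Sakhanenko (17).) Any $n$ independent centred variables bounded by 1 can be coupled with independent centred normal variables of the same variances so that the greatest absolute difference between corresponding partial sums has expectation at most $C\ell_n$.

The next lemma is a version of Lemma 2·2 for Lipschitz functionals. For related approximations of resampled empirical processes, see (6).

**LEMMA 3·1.** *There is a function $\Lambda$ of $X$, with $E\Lambda^2\le C$, that has the following property. Let $m\ge n$ and $p=1-(n/m)^{1/2}$. Form $\widetilde W_n$ from $W_n$ by replacing each $X_i$ by $X_i'$, independently with probability $p$. Then, for $f\in\mathscr L$,*
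$$|E_nf(W_m)-E_nf(\widetilde W_n)|\le Cn^{-1/2}\big(\ell_n+p^{1/2}\Lambda\ell_n^2\big)\quad\text{a.s.}$$

*Proof.* Let $\Lambda$ be the least number, not below 1, such that for all $n$ and $u<v$,
$$|F_n(v)-F_n(u)-(v-u)|\le\lambda(v-u)^{1/2}+\lambda^2,\qquad\text{where }\lambda=\Lambda(\ell_n/n)^{1/2}.\tag{3·2}$$
Apply Bernstein's inequality to the intervals with endpoints in $n^{-1}\mathbb Z$, and use monotonicity for the others. For $x\ge4$ this gives
$$P[\Lambda>Cx^{1/2}]\le\sum_n2(n+1)^2(en)^{-x}\le Ce^{-x}.$$
Hence $E\Lambda^2\le C$.

Fix $X_1,\dots,X_n$ satisfying (3·2). We first couple two bridges $B,B'$ so that
$$E\|B\circ F_n-B'\|\le C\lambda\ell_n^{3/2}.\tag{3·3}$$
We use Lévy's midpoint construction, bisecting each dyadic interval $[u,v]$ of length $s\ge100\lambda^2$. Let $c$ be its midpoint, let $x,y$ be the $F_n$-masses of its halves, and let $\theta=x/(x+y)$. With one new standard normal variable $\zeta$, set
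$$B'(c)=\tfrac12\big(B'(u)+B'(v)\big)+\tfrac12s^{1/2}\zeta,$$
$$B(F_n(c))=(1-\theta)B(F_n(u))+\theta B(F_n(v))+\Big(\frac{xy}{x+y}\Big)^{1/2}\zeta .$$
By (3·2), $2x/s$ and $2y/s$ differ from 1 by at most $2\lambda s^{-1/2}\le\frac15$. So $Q=B\circ F_n-B'$ satisfies
$$|Q(c)|\le\max(|Q(u)|,|Q(v)|)+C\lambda\big(s^{-1/2}|B'(v)-B'(u)|+|\zeta|\big).$$
There are at most $C\ell_n$ levels, each with at most $n$ intervals. Each level therefore adds at most $C\lambda\ell_n^{1/2}$ to the expected maximum of $|Q|$ over the nodes.

Complete both bridges according to their conditional laws. The final intervals number at most $n$, and have length and $F_n$-mass at most $C\lambda^2$. For each of $B\circ F_n$ and $B'$, the greatest oscillation over these intervals thus has expectation at most $C\lambda\ell_n^{1/2}$. This proves (3·3).

Suppose $m>n$, the other case being trivial, and put $q=1-p$. By the *cost* of replacing one process by another we mean the greatest resulting change in $E_nf$ over $f\in\mathscr L$. Adding an independent process to both does not increase the cost. By (A), applied to the last $m-n$ observations, $W_m$ can be replaced by
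$$qW_n+(1-q^2)^{1/2}W\tag{3·4}$$
at cost $C\ell_nn^{-1/2}$, where $W$ is an independent bridge.

If $\epsilon_i$ indicates that $X_i$ is redrawn, then
$$\widetilde W_n=qW_n+n^{-1/2}\sum_{i\le n}(p-\epsilon_i)\xi_i+n^{-1/2}\sum_{i\le n}\epsilon_i\xi_i^{(i)}.$$
Let $\sigma=\sum\epsilon_i$, so that $E|\sigma^{1/2}-(np)^{1/2}|\le1$. Applying (A) given the $\epsilon_i$, we replace the last term, at cost $C\ell_nn^{-1/2}$, by $p^{1/2}$ times a bridge independent of the $\epsilon_i$.

The middle term is $n^{-1/2}[T(nF_n(u))-uT(n)]$, where $T$ denotes the partial sums of the $p-\epsilon_i$ in order of increasing $X_i$. By (B) it can be replaced, at cost $C\ell_nn^{-1/2}$, by
$$(pq)^{1/2}\big[B(F_n(u))+(F_n(u)-u)\zeta\big],$$
with $B$ a bridge and $\zeta$ standard normal. By (3·2), $|F_n(u)-u|\le\min(1,\lambda+\lambda^2)\le2\lambda$. So (3·3) lets us replace this process by $(pq)^{1/2}B'$ at cost $Cp^{1/2}\lambda\ell_n^{3/2}$. Since $p+pq=1-q^2$, we have again reached (3·4). ∎

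**THEOREM 3·1.** *For every stopping rule $N$, with $r$ and $\ell$ as in* (2·4),
$$\kappa(N)\le I(N)+Cr^{1/15},\tag{3·5}$$
$$\kappa(N)\le C\ell\,\big(I(N)+r\ell\big).\tag{3·6}$$
*If $N$ is monotone, $E|Z_N|<\infty$ and $b=|EZ_N|$, then*
$$\max\big(b,\tfrac12EN^{-1/2}\big)\le\kappa(N)\le\min\big(2b+Cr^{1/15},\ C\ell(b+r\ell)\big).\tag{3·7}$$

Thus (3·7) determines $\kappa(N)$ up to logarithmic factors whenever $EN^{-1/2}$ is comparable with $r$. We have not optimized the exponent $1/15$.

*Proof.* Fix $f\in\mathscr L$. In proving (3·5) and (3·6) we may suppose that $I=I(N)$ is finite.

Let $\Pi_dw$ be the linear interpolant of $w$ at $0,1/d,\dots,1$. Let $\chi$ be a random polygon whose values at these nodes are independent, with a fixed smooth density supported in $[-1,1]$. Put $f^{[d]}(w)=Ef(\Pi_dw+\chi/d)$. This is a smooth member of $\mathscr L$. Its $O(d^3)$ partial derivatives of orders 1 to 3 are $O(d^2)$, so $L(f^{[d]})\le Cd^5$. Also
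$$|f^{[d]}(W_n)-f(W_n)|\le e(n,d):=\|W_n-\Pi_dW_n\|+1/d.$$
On each of the $d$ subintervals, the increments of $W_n$ are distributed as $W_n$ on $[0,1/d]$. Doob's inequality for the martingale $W_n(u)/(1-u)$, followed by Rosenthal's inequality, therefore gives
$$Ee(n,d)^{240}\le Cd^{-119}\qquad(2\le d\le2n).$$

Let $d_n=2^k$ for $2^{12(k-1)}\le n<2^{12k}$, let $d_0=2$, and write $f_n=f^{[d_n]}$. Since $\sum n^{8-119/12}<\infty$, the variable
$$\Lambda_0=\sup_nn^{1/30}\big(e(n,d_n)+e(n,d_{n-1})\big)$$
has $E\Lambda_0^{240}\le C$. Now
$$f_{N\wedge m}(W_{N\wedge m})-f_m(W_m)=\sum_{n<m}g_n\big(f_n(W_n)-f_n(W_{n+1})\big)+\sum_{n<m}g_n\,(f_n-f_{n+1})(W_{n+1}).$$
In the second sum, only terms with $n+1$ a power of $2^{12}$ can be non-zero. Its absolute value is therefore at most $C\Lambda_0N^{-1/30}$, and so is $|f_N(W_N)-f(W_N)|$. This bound has expectation at most $Cr^{1/15}$.

By Lemma 2·2 and the inequality $|\Delta_if_n(W_n)|\le n^{-1/2}$, the expectation of the first sum is at most
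$$I+C\sum_nn^{-13/12}(Eg_n)^{1/2}\le I+C\sum_nn^{-13/12}(nr^2)^{1/30}\le I+Cr^{1/15}$$
in absolute value. Since $Ef_m(W_m)\to Ef(W)$, letting $m\to\infty$ proves (3·5).

For (3·6) we pass through $R_0,R_1,\dots,R_k$, where $k=\lceil2\log_2(1/r)\rceil\le C\ell$. Splitting at $N=r^{-2}$ shows that
$$E[\ell_N^a/N]\le Cr^2\ell^a\qquad(a=2,4).\tag{3·8}$$
By (2·3), (3·1), (A) and (3·8),
$$|Ef(W_{R_0})-Ef(W)|\le4I+Cr\ell.\tag{3·9}$$

Let $j\ge1$ and condition on $U$. On $A=[R_j=n]$, the rule $R_{j-1}$ takes a fixed value $m$, and $p=1-(n/m)^{1/2}\le2^{-j}$. Redraw the selected observations one at a time, applying (2·1) at each step. Each index is selected with probability $p$, so
$$\big|E[1_A(f(W_n)-f(\widetilde W_n))]\big|\le\tfrac12pn^{-1/2}\sum_{i\le n}E|\Delta_i1_A| .$$
After summing over $n$ and averaging over $U$, the right side is at most $2^{-j}J(R_j)\le4I$. Lemma 3·1, (3·8) and the Schwarz inequality now give
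$$|Ef(W_{R_j})-Ef(W_{R_{j-1}})|\le4I+Cr\ell+C2^{-j/2}r\ell^2.\tag{3·10}$$

Finally, with $R=R_k$,
$$W_N-W_R=\big((R/N)^{1/2}-1\big)W_R-N^{-1/2}\sum_{N<i\le R}\xi_i .$$
By (2·3) and (3·1), $E\|W_R\|\le1+2^{k+2}I$. Using (2·7), and the strong Markov property for the last sum, we get
$$E\|W_N-W_R\|\le C(I+2^{-k/2})\le C(I+r).$$
Adding this to (3·9) and to (3·10) for $j=1,\dots,k$ proves (3·6).

Now let $N$ be monotone with $E|Z_N|<\infty$. By reflection we may take it non-decreasing when comparing $I$ with $b$. Use (2·5) with $\psi(z)=K\arctan(z/K)$ and let $K\to\infty$. The constant $L$ stays bounded, and the left side tends to $EZ_N$. By monotone convergence and (2·6), the series tends to $\frac12I$. Hence $|I-2b|\le Cr\ell$, and the upper bounds in (3·7) follow.

The functionals $K\arctan(K^{-1}\int w)$ belong to $\mathscr L$, so $\kappa(N)\ge b$. Half the largest absolute jump of $w$, truncated at 1, is also in $\mathscr L$, so $\kappa(N)\ge\frac12EN^{-1/2}$. ∎

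**4. *Examples.*** In computing $I(N)$ we use the identity $E|\Delta_ig_n|=2P[N\le n<N^{(i)}]$.

*Sampling under a budget.* Let observation $i$ cost $\gamma_i=\gamma(X_i,\omega_i)\in[0,\infty)$, where the $\omega_i$ are independent and identically distributed and $P[\gamma_1>0]>0$. Let $N_t$ be the first $n$ for which $T_n=\gamma_1+\dots+\gamma_n$ exceeds $t$. For $i\le n$,
$$P[N_t\le n<N_t^{(i)}]\le P[T_n-\gamma_i\le t<T_n]=P[N_t=n].$$
Thus $I(N_t)\le\frac12EN_t^{-1/2}$. So (a) holds with no moment assumption on the costs, and $\kappa(N_t)\le Cr\log^2(e/r)$. This is within one logarithmic factor of the fixed-sample bound (A) at sample size $r^{-2}$.

*Alarms.* Let $N_t$ be the first $n\ge t$ for which $(X_{n-k+1},\dots,X_n)$ lies in a Borel set $A_{n,t}$. The sets are arbitrary, provided that $N_t<\infty$ a.s. Only the $k$ observations that raise the alarm can postpone it when redrawn. Hence
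$$I(N_t)\le\tfrac12k\sum_nn^{-3/2}P[N_t\le n]\le\tfrac32kt^{-1/2},$$
and (a) holds if $k=o(t^{1/2})$. For $k=1$ and $A_{n,t}=[0,1/(n\log n)]$, one has $P[N_t>t^x]\to1/x$ for $x>1$. No norming then makes $N_t/c_t$ tight in $(0,\infty)$.

*Two possible sample sizes.* Let $N=n$ on an event $A$ and $N=2n$ otherwise, and let $n\to\infty$. Three choices of $A$ show the limits of the theorems.

First take $A=[W_n(\frac12)>0]$, which gives a monotone stopping rule. Then
$$EW_N(u)=(1-2^{-1/2})\,2\min(u,1-u)\,E[W_n(\tfrac12)^+].$$
Hence $\kappa(N)\ge EW_N(\frac12)=2b$, and $b$ has a positive limit. The factor 2 in (3·7) therefore cannot be reduced. Moreover, each of the first $n$ observations is pivotal with probability $O(n^{-1/2})$, so $J(N)$ is bounded although (c) fails. Boundedness of $J$ would thus not suffice in (a).

Next take $A=[|Z_n|>1]$, which gives a stopping rule that is not monotone. Statement (d) holds by symmetry. But the limit law of $Z_N$ has second moment $EZ^2+\frac12E[Z^2-EZ^2;\,|Z|>1]>EZ^2$, so (c) fails.

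Lastly take $A=[Z_n+Z_{2n}>0]$, which gives a monotone sample size that is not a stopping rule. The limit of $(W_n,W_{2n})$ is an exchangeable pair, and $A$ is symmetric in its two members, so (c) holds. Under (b), $Z_N$ would be asymptotically independent of $A$, whereas $E[Z_N;A]$ has a positive limit. So (b) fails, and neither hypothesis in the converse part of Theorem 2·1 can be omitted.

*Remark.* The sufficiency of (a) extends to other metrics. Let $\mathscr F$ be a countable Donsker class, let $h=\sup_{f\in\mathscr F}|f-Ef(X_1)|$, and replace $J(M)$ in (a) by
$$J_h(M)=\sum_nn^{-1/2}\sum_{i\le2n}E\big[h(X_i)\,|\Delta_i1[M=n]|\big].$$
Then the empirical process indexed by $\mathscr F$, taken at $N_t$, has its fixed-sample limit in $\ell^\infty(\mathscr F)$. Indeed, (2·2) gives $\|W_N-W_N^Y\|_{\mathscr F}\to0$ in probability. The rest of the proof of (c) needs only the Donsker property and its consequence $\sup_nE\|W_n\|_{\mathscr F}<\infty$ ((20), Lemma 2.3.11). This covers weighted uniform metrics of the kind proposed at the end of (15), whenever the weight is continuous and the fixed-sample theorem holds. For uniformly bounded classes $J_h\le2J\sup h$, so (a) suffices as it stands.
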